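# Near-Optimal Hardness of Approximate SDP Rank Reduction at Polynomial Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible system of $m$ linear equations in a positive semidefinite matrix, with positive semidefinite coefficients, can be rounded efficiently to relative error $\varepsilon$ and rank $O(\min\{\varepsilon^{-2}\log m,\sqrt m\})$. We show that the promise of an exact rank-one solution is of almost no help in doing better. Let $\varepsilon=m^{-a}$ and suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $0<a<1/4$, no polynomial-time algorithm improves this rank by more than a polylogarithmic factor. For $a\ge 1/4$, none improves it by a power of $m$. For small $a$, the assumption $\mathrm P\ne\mathrm{NP}$ suffices. We obtain similar bounds for positive semidefinite matrix completion and graph realization. For example, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, edge lengths on $n$ vertices that can be realized in the plane cannot be efficiently realized in dimension $n^{1/2-\delta}$ with relative error $n^{-1/4}$, for any fixed $\delta>0$.

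*Key words:* Semidefinite Programming; Rank Reduction; Hardness of Approximation; Matrix Completion; Graph Realization

*MSC2020 Subject Classification:* Primary: 90C22, 68Q17; Secondary: 15A83, 60B20

---

## 1. Introduction

Given symmetric positive semidefinite (psd) matrices $A_1,\dots,A_m$ and numbers $b_1,\dots,b_m\ge0$, we study the system

$$A_i\bullet X=b_i\quad\text{for } i=1,\dots,m;\qquad X\succeq0, \tag{1}$$

where $A\bullet X=\mathrm{Tr}(AX)$. Call $X_0\succeq0$ an *$\varepsilon$-solution* if

$$(1-\varepsilon)b_i\le A_i\bullet X_0\le(1+\varepsilon)b_i\qquad\text{for } i=1,\dots,m. \tag{2}$$

Any solution of (1) can be turned into one of rank at most $\sqrt{2m}$ (Barvinok [2], Pataki [14]). So, Ye and Zhang [18] showed that Gaussian rounding turns it into an $\varepsilon$-solution of rank $O(\varepsilon^{-2}\log m)$ for $0<\varepsilon<1$. Jain [10] recently sharpened the logarithmic factor for rank-one $A_i$.

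These methods assume only that (1) is feasible. In applications such as graph realization one knows much more, namely that an exact solution of very small rank exists. Examples that have no good low-rank solution say nothing about this situation, and one may hope that an algorithm could exploit the promise. We show that the possible gain is small, almost all the way up to the Barvinok–Pataki rank.

Let $\mathrm{Gap}(d,\varepsilon)$ be the following problem. The input is a system (1) in which every $A_i$ is a rational psd matrix of rank at most 2 and every $b_i=1$. The task is to distinguish between two cases:

- **Yes:** the system has an exact solution of rank one.
- **No:** the system has no $\varepsilon$-solution of rank at most $d$.

**Theorem 1.1** *There is an absolute constant $c>0$ such that the following holds for every integer function $d=d(m)\ge2$ that is computable in time polynomial in $m$.*

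*(a) If $d\le m^{c}$ for all large $m$, then $\mathrm{Gap}(d,\varepsilon)$ is NP-hard for*
$$\varepsilon=\frac{c}{\sqrt d\,\ln^8 d}.$$

*(b) If $d\le m^{1/2-\delta}$ for some fixed $\delta>0$ and all large $m$, then $\mathrm{Gap}(d,\varepsilon)$ is NP-hard under bounded-error randomized reductions for*
$$\varepsilon=\frac{c}{\sqrt d\,\ln^9 m}.$$

**Remarks.**

(i) Let $\varepsilon=m^{-a}$, assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider the least rank that can be guaranteed in polynomial time under the rank-one promise. For $0<a<1/4$, it lies between $\Omega(\varepsilon^{-2}/\log^{18}m)$ and $O(\varepsilon^{-2}\log m)$. For $a\ge1/4$, it lies between $m^{1/2-\delta}$ and $\sqrt{2m}$ for every $\delta>0$. Thus the optimal exponent of $m$ is $\min\{2a,1/2\}$.

(ii) The closest earlier results that we know are those of Hardt et al. [9] and Chawin and Haviv [4] on psd matrix completion. They concern constant rank and constant error, and we compare them with ours in Section 3. Guruswami, Ren and Tang [8] use moment matrices to treat an exact analogue over finite fields.

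(iii) In the proof, a low-rank $\varepsilon$-solution defines reflections of $\mathbb R^d$ that imitate multiplication by $\pm1$ variables. Averaging over these reflections increases the entropy of a $d\times d$ matrix, unless the underlying Boolean problem is nearly satisfiable. This is a robust counterpart of the flat extension principle of Curto and Fialkow [5]. Writing down all the products of variables that the argument needs would take superpolynomial space. However, a product of $d\times d$ reflections is a computation with only $\log_2 d$ qubits of memory, so a small pseudorandom set of products suffices.

## 2. Proof of the Main Result

We first fix notation. Vectors in $\mathbb R^d$ are rows, and $e_1$ is the first coordinate vector. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Recall that $\|PQ\|_1\le\|P\|\|Q\|$, and put $[P,Q]=PQ-QP$. A *reflection* is a symmetric orthogonal matrix. A *state* is a $d\times d$ psd matrix of trace one.

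The entropy $H(\rho)=-\mathrm{Tr}(\rho\ln\rho)$ of a state lies in $[0,\ln d]$. If $\tau=\sum_ip_i\rho_i$ is a convex combination of states, then

$$H(\tau)-\sum_ip_iH(\rho_i)\ \ge\ \sum_ip_i\|\sqrt{\rho_i}-\sqrt\tau\|^2\ \ge\ \frac14\sum_ip_i\|\rho_i-\tau\|_1^2. \tag{3}$$

To see this standard fact, write the left side as $\sum_ip_i\mathrm{Tr}\,\rho_i(\ln\rho_i-\ln\tau)$. Let $\rho$ and $\tau$ have eigenpairs $(r_j,\phi_j)$ and $(t_l,\psi_l)$, and set $P_{jl}=r_j\langle\phi_j,\psi_l\rangle^2$ and $Q_{jl}=t_l\langle\phi_j,\psi_l\rangle^2$. These are probability distributions, and
$$\mathrm{Tr}\,\rho(\ln\rho-\ln\tau)=\sum P_{jl}\ln\frac{P_{jl}}{Q_{jl}}\ge\sum\big(\sqrt{P_{jl}}-\sqrt{Q_{jl}}\big)^2=\|\sqrt\rho-\sqrt\tau\|^2 .$$
The second inequality in (3) follows from $\rho-\tau=\sqrt\rho(\sqrt\rho-\sqrt\tau)+(\sqrt\rho-\sqrt\tau)\sqrt\tau$.

We reduce from the gap version of 1-in-3-SAT. Its hardness follows from the PCP theorem by replacing each clause with a gadget of constant size.

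**Fact 2.1** (Arora et al. [1], Schaefer [17]) *There is a constant $\kappa\in(0,1)$ for which the following is NP-hard. Given equations $x_a+x_{a'}+x_{a''}=-1$ in $\pm1$ variables, distinguish satisfiable instances from* No *instances, in which every assignment violates at least a fraction $\kappa$ of the equations.*

By repeating equations and decreasing $\kappa$, we may assume that the number of equations is a power of two and that $1/\kappa$ is an integer. Introduce the constant $x_0=1$. Each equation then reads $\sum_{a\in E}x_a=0$ for a 4-tuple $E=(0,a,a',a'')$.

Let $s$ be the total number of slots in these tuples, and let $\mathcal A$ be the set of indices that occur. Let $w_a$ be the fraction of slots occupied by $a$. Thus $|\mathcal A|\le s$ and $w_0=1/4$. Random indices in $\mathcal A$ are always drawn independently from $w$.

Given $d\ge2$, set

$$\lambda=\lceil\log_2d\rceil,\quad \ell=\frac{64\lambda}{\kappa^2},\quad\theta=\frac{\kappa}{8\ell},\quad T=\frac{9\lambda}{\theta^2},\quad\zeta=\frac{\theta^2}{32},\quad\gamma=\frac{\theta}{26T}. \tag{4}$$

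Then $T=\Theta(\lambda^3)$, $\zeta=\Theta(\lambda^{-2})$ and $\gamma=\Theta(\lambda^{-4})$.

A *schedule of size $N$* consists of orthogonal $N\times N$ matrices $S_t$ and labelings $\pi_t:\{1,\dots,N\}\to\mathcal A$, for $0\le t<T$. Suppose that we are also given $d\times d$ reflections $Z^t_a$. For an $N\times d$ matrix $V$, let $\Phi_t(V)$ be the matrix whose $i$-th row is $(S_tV)_i\,Z^t_{\pi_t(i)}$. The map $\Phi_t$ is a linear isometry. Let $W^0$ have all rows equal to $e_1$, and define

$$W^{t+1}=\Phi_t(W^t),\qquad\sigma_t=\frac1N(W^t)^{\top}W^t,\qquad\tau_0=\sigma_0,\qquad\tau_{t+1}=\sum_aw_aZ^t_a\tau_tZ^t_a. \tag{5}$$

The schedule is *faithful* if $\|\sigma_t-\tau_t\|_1\le\zeta$ for all $t\le T$ and **all** choices of the reflections.

The reduction is based on the following procedure.

---

**Algorithm 1** Procedure GenLists

**Input:** An instance of Fact 2.1, a schedule, and rational matrices $\tilde S_t$ with $\|\tilde S_t-S_t\|_{op}\le\gamma/4$.

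**Output:** Unknowns, linear relations, and lists of pairs of linear forms.

1. Create unknowns $u^t_i(a,a')=u^t_i(a',a)$ for $0\le t\le T$, $1\le i\le N$ and $a,a'\in\mathcal A$. Write $v_i^t=u^t_i(0,0)$. Identify all the $v^0_i$ with a single unknown $y$.
2. For $t<T$ and each $i$, impose the relation $\sum_{a\in E}u_i^t(a,0)=0$ for every equation $E$. If $\pi_t(i)=0$, also impose $v_i^{t+1}-(\tilde S_tv^t)_i=0$.
3. For $t<T$ and $a\ne0$, form the list $\mathcal L^t_a$. Its pairs of the *first kind* are $\big(u^t_i(0,a'),\,u^t_i(a,a')\big)$ for all $i$ and $a'$. Its pairs of the *second kind* are $\big((\tilde S_tv^t)_i,\,v_i^{t+1}\big)$ for all $i$ with $\pi_t(i)=a$.

---

A random pair from $\mathcal L_a^t$ is of either kind with probability $1/2$, with $i$ uniform among the eligible rows and $a'$ drawn from $w$. If the list has no pairs of the second kind, we use only the first kind.

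A satisfying assignment $x$ gives the *intended values*

$$y=1,\qquad v_i^{t+1}=x_{\pi_t(i)}(\tilde S_tv^t)_i,\qquad u^t_i(a,a')=x_ax_{a'}v_i^t. \tag{6}$$

They satisfy the linear relations, and $q=x_ap$ for every $(p,q)\in\mathcal L^t_a$. Hence they also satisfy

$$(p+q)(p'-q')=0\qquad\text{for all }(p,q),(p',q')\in\mathcal L^t_a. \tag{7}$$

Now assign a vector in $\mathbb R^d$ to each unknown, and extend the assignment linearly to forms. We call it a *vector solution* if:

- **(V1)** $\big|\|y\|-1\big|\le\gamma$;
- **(V2)** $\|f\|\le\gamma$ for each linear relation $f=0$;
- **(V3)** for each list $\mathcal L^t_a$ there is a reflection $Z^t_a$ with $\mathbb E\|pZ^t_a-q\|^2\le\gamma^2$.

The first proposition derives (V3) from an approximate form of (7). It is the only source of the factor $\sqrt d$ in Theorem 1.1.

**Proposition 2.1** *Let $(p,q)$ be a finitely supported random pair of vectors in $\mathbb R^d$. Suppose that $|\langle p+q,p'-q'\rangle|\le\eta$ for all pairs $(p,q),(p',q')$ in the support. Then some reflection $Z$ satisfies $\mathbb E\|pZ-q\|^2\le\eta\sqrt d$.*

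*Proof.* Put $f=p+q$, $g=p-q$, $F=\mathbb E f^\top f$ and $G=\mathbb Eg^\top g$. The hypothesis gives $\mathrm{Tr}(FG)\le\eta^2$. For any orthogonal projection $\Pi$, the reflection $Z=2\Pi-I$ satisfies

$$\|pZ-q\|^2=\|f(I-\Pi)\|^2+\|g\Pi\|^2. \tag{8}$$

Let $\Pi$ project onto the nonnegative eigenspace of $F-G$. The expectation of (8) is then $\frac12(\mathrm{Tr}F+\mathrm{Tr}G-\|F-G\|_1)$. The Powers–Størmer inequality [15] states that $\|F-G\|_1\ge\|\sqrt F-\sqrt G\|^2$. So the expectation is at most
$$\mathrm{Tr}(\sqrt F\sqrt G)\le\sqrt d\,\|\sqrt F\sqrt G\|=\sqrt{d\,\mathrm{Tr}(FG)}\le\eta\sqrt d.\qquad\square$$

Next we round almost commuting reflections to an assignment. The argument combines sequential measurement, as in Kempe et al. [11], with the entropic conditioning of Brandão and Harrow [3]. Write $L_E=\sum_{a\in E}Z_a$.

**Proposition 2.2** *Let $R\succeq0$ be a $d\times d$ matrix with $\|R\|=1$, and let $Z_a$ $(a\in\mathcal A)$ be reflections with $Z_0=I$. Suppose that*

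$$\mathbb E_a\|[Z_a,R]\|^2\le\theta^2,\qquad\mathbb E_{a,a'}\|R[Z_a,Z_{a'}]\|^2\le\theta^2,\qquad\|RL_E\|\le\theta\ \text{ for all }E. \tag{9}$$

*Then some assignment violates less than a fraction $\kappa$ of the equations.*

*Proof.* Draw random indices $a_1,\dots,a_\ell$. For $h\in\{\pm1\}^j$ with $0\le j\le\ell$, define
$$Y_h=R\cdot\frac{I+h_1Z_{a_1}}2\cdots\frac{I+h_jZ_{a_j}}2,\qquad p_h=\|Y_h\|^2,\qquad\rho_h=\frac{Y_hY_h^\top}{p_h}.$$
Terms with $p_h=0$ are omitted throughout. If $h+$ and $h-$ are the two extensions of $h$, then $p_h\rho_h=p_{h+}\rho_{h+}+p_{h-}\rho_{h-}$. In particular, the $p_h$ of each length sum to one.

The quantity $\mathbb E\sum_{h\in\{\pm1\}^j}p_hH(\rho_h)$ lies in $[0,\ln d]$. So for some $j<\ell$, it decreases by at most $\lambda/\ell$ from length $j$ to length $j+1$. Fix this $j$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{h}\sum_\pm p_{h\pm}\|\rho_{h\pm}-\rho_h\|_1\le2\sqrt{\lambda/\ell}=\kappa/4. \tag{10}$$

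We now check that the hypotheses survive the conditioning. For $J\subseteq\{1,\dots,j\}$, let $Z_J$ be the ordered product of the $Z_{a_i}$ with $i\in J$. Then $Y_h=2^{-j}\sum_J\big(\prod_{i\in J}h_i\big)RZ_J$. By Parseval's identity, every linear map $\Lambda$ on matrices satisfies

$$\sum_h\|\Lambda(Y_h)\|^2=2^{-j}\sum_J\|\Lambda(RZ_J)\|^2. \tag{11}$$

If $Z_J=Z_{a'}Z_{J'}$, then $RZ_J=Z_{a'}RZ_{J'}+[R,Z_{a'}]Z_{J'}$. Therefore
$$\|[Z_a,RZ_J]\|\le\|[Z_a,RZ_{J'}]\|+\|[Z_a,Z_{a'}]R\|+2\|[R,Z_{a'}]\|.$$
By transposition, the middle term equals $\|R[Z_a,Z_{a'}]\|$. Take $a=a_{j+1}$. By induction and (9), the root mean square of $\|[Z_a,RZ_J]\|$ is at most $(3|J|+1)\theta\le3\ell\theta$.

Similarly, $\|RZ_JL_E\|\le\|RL_E\|+4\sum_{i\in J}\|[R,Z_{a_i}]\|$, and this has root mean square at most $4\ell\theta$. Thus (11) gives

$$\mathbb E\sum_h\|[Z_a,Y_h]\|^2\le9\ell^2\theta^2,\qquad\mathbb E\sum_h\|Y_hL_E\|^2\le16\ell^2\theta^2. \tag{12}$$

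For every $a\in\mathcal A$, put $\beta_h(a)=\mathrm{Tr}(Y_hZ_aY_h^\top)/p_h\in[-1,1]$. For $a=a_{j+1}$ we have
$$\begin{aligned}\sum_\pm\pm\,p_{h\pm}\mathrm{Tr}\big(Z_a(\rho_{h\pm}-\rho_h)\big)&=\mathrm{Tr}(Z_aY_hZ_aY_h^\top)-p_h\beta_h(a)\mathrm{Tr}(Z_a\rho_h)\\&\ge p_h-\tfrac12\|[Z_a,Y_h]\|^2-p_h|\beta_h(a)|.\end{aligned}$$
Together with (10) and (12), this yields
$$\mathbb E\sum_hp_h\,\mathbb E_a\big(1-|\beta_h(a)|\big)\le\frac92\ell^2\theta^2+\frac\kappa4 .$$
The second bound in (12) and Cauchy–Schwarz give $\mathbb E\sum_hp_h\big|\sum_{a\in E}\beta_h(a)\big|\le4\ell\theta$ for every $E$.

Choose $h$ with probability $p_h$, and let $x_a$ be the sign of $\beta_h(a)$, with ties broken arbitrarily. Note that $x_0=1$. If $E$ is violated, then
$$2\le\Big|\sum_{a\in E}x_a\Big|\le\Big|\sum_{a\in E}\beta_h(a)\Big|+\sum_{a\in E}\big(1-|\beta_h(a)|\big).$$
So the expected fraction of violated equations is at most $2\ell\theta+9\ell^2\theta^2+\kappa/2$. This is less than $\kappa$, because $\ell\theta=\kappa/8$. $\square$

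**Proposition 2.3** *If the schedule is faithful, then a* No *instance has no vector solution.*

*Proof.* Suppose that a vector solution exists. Rotate it so that $y$ is a nonnegative multiple of $e_1$, put $Z_0^t=I$, and define $W^t,\sigma_t,\tau_t$ by (5). We show that (9) holds at some time $t<T$, with $R=\sqrt{\tau_t}$ and $Z_a=Z_a^t$.

Let $V^t$ and $U^t(a,a')$ be the $N\times d$ matrices with rows $v_i^t$ and $u_i^t(a,a')$. Write $|V|=\|V\|/\sqrt N$. By (V2), the pairs of the second kind in (V3), and the accuracy of $\tilde S_t$,
$$|V^{t+1}-\Phi_t(V^t)|\le\sqrt2\gamma+\tfrac\gamma4|V^t|.$$
Since $\Phi_t$ is an isometry and $|V^0-W^0|\le\gamma$, induction gives $|V^t-W^t|\le(2t+1)\gamma\le2T\gamma<1$ for all $t<T$.

Fix $t<T$ and drop the superscript. The pairs of the first kind give
$$\mathbb E_{a'}|U(0,a')Z_a-U(a,a')|^2\le2\gamma^2\qquad\text{for every }a.$$
As $w_0=1/4$, it follows that $|VZ_a-U(a,0)|\le3\gamma$. Hence $\mathbb E_{a,a'}|VZ_{a'}Z_a-U(a,a')|^2\le(5\gamma)^2$. Using $U(a,a')=U(a',a)$ and (V2), we obtain
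$$\mathbb E_{a,a'}\big|V[Z_a,Z_{a'}]\big|^2\le(10\gamma)^2,\qquad|VL_E|\le10\gamma .$$

The matrices $[Z_a,Z_{a'}]$ and $L_E$ have operator norm at most 4. So the same bounds hold for $W$, with $18T\gamma$ in place of $10\gamma$. For any $L$ with $\|L\|_{op}\le4$, faithfulness gives $\|\sqrt{\tau_t}L\|^2\le|W^tL|^2+16\zeta$. Since $(18T\gamma)^2+16\zeta\le\theta^2$, the last two conditions in (9) hold at every time $t<T$.

For the first condition, choose $t<T$ with $H(\tau_{t+1})-H(\tau_t)\le\lambda/T=\theta^2/9$. Conjugation by a reflection preserves entropy, so (3) gives
$$\mathbb E_a\|Z_aRZ_a-\sqrt{\tau_{t+1}}\|^2\le\theta^2/9 .$$
The term $a=0$ shows that $\|R-\sqrt{\tau_{t+1}}\|\le2\theta/3$. Hence $\mathbb E_a\|[Z_a,R]\|^2=\mathbb E_a\|Z_aRZ_a-R\|^2\le\theta^2$. Proposition 2.2 now gives a contradiction. $\square$

It remains to construct a faithful schedule. We use the generator of Nisan and Zuckerman [13], together with an extractor that is secure against quantum storage.

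**Fact 2.2** (De et al. [6]) *For all large $k$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^{3k}\times\{0,1\}^r\to\{0,1\}^k$ with $r=O(\log^3k)$ and the following property. If $d\le2^k$, the matrices $\rho_z$ $(z\in\{0,1\}^{3k})$ are states, and $z,z'$ are independent and uniform, then*
$$\sum_{\omega\in\{0,1\}^k}\Big\|\mathbb E\big[\mathbf 1_{\{\mathrm{Ext}(z,z')=\omega\}}\,\rho_z\big]-2^{-k}\,\mathbb E\rho_z\Big\|_1\le k^{-6}.$$

This is the quantum-proof Trevisan extractor for sources of conditional min-entropy $2k$. It applies because a uniform $z$ can be guessed from $\rho_z$ with probability at most $d/2^{3k}$.

**Proposition 2.4** *A faithful schedule with all $S_t=I$ can be constructed deterministically in time $(sd)^{O(1)}$.*

*Proof.* Let $k$ be a large constant multiple of $\lceil\log_2(sd)\rceil$. We can ensure that $T\le k^4$, $8Tk^{-6}\le\zeta$ and $g:=\lfloor k/r\rfloor\ge\sqrt k$.

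By a *program* we mean a process that starts from the state $e_1^\top e_1$ and reads symbols in $\{0,1\}^k$. At each step it conjugates the state by an orthogonal matrix that depends only on the step and the symbol.

Consider a program of length $T'\le T$. Feed it the symbols $\mathrm{Ext}(z,z'_1),\dots,\mathrm{Ext}(z,z'_{T'})$, where $z$ and the seeds $z'_i$ are independent and uniform. At each step, apply Fact 2.2 with $\rho_z$ equal to the expected current state given $z$. The next expected state is then within $k^{-6}$, in trace norm, of the one that a fresh uniform symbol would produce. Averages of conjugations do not increase the trace norm. So the expected final state is within $Tk^{-6}$ of its value on uniform input.

Now pack the seeds $g$ at a time into symbols. For fixed $z$, the process is a program of length $\lceil T'/g\rceil$ that reads these new symbols, so we may repeat the replacement. Starting from length $T\le g^8$, eight rounds leave a single symbol. We obtain a map from $25k$ bits to $T$ symbols that changes the expected final state of every program by at most $8Tk^{-6}\le\zeta$.

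Let $N=2^{25k}$, and index the rows by the inputs of this map. For $0\le t<T$, the last $\log_2s$ bits of output symbol $t$ on input $i$ select a slot. Let $\pi_t(i)$ be the index in that slot. Consider the program that applies the selected reflections for $t$ steps and the identity afterwards. Its expected final state is $\sigma_t$ on the generated input and $\tau_t$ on uniform input. Hence the schedule is faithful. $\square$

Finally, we express the construction in the form (1).

**Proposition 2.5** *Given a faithful schedule of size $N$, the matrices $\tilde S_t$ and an integer $B\ge1$, one can construct in polynomial time an input to* Gap *with between $TN$ and $O(Ts^3N^2)$ equations, such that:*

*(i) if some satisfying assignment has all $|v_i^t|\le B$ in (6), then there is a rank-one solution;*

*(ii) for a* No *instance, there is no $\varepsilon$-solution of rank at most $d$ with $\varepsilon\le\gamma^2/(8B^2\sqrt d)$.*

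*Conclusion (i) does not use faithfulness.*

*Proof.* Impose $y^2=1$, and impose $y^2+f^2=1$ for each linear relation $f=0$. For each product $fg=(p+q)(p'-q')$ in (7), create a new unknown $z$ and impose
$$\Big(\frac{f+g}{4B}\Big)^2+z^2=1,\qquad\Big(\frac{f-g}{4B}\Big)^2+z^2=1 .$$
Each left side is a rational psd quadratic form of rank at most two. Let the $A_i$ be the matrices of these forms.

In case (i), the intended values have $fg=0$ and $|f\pm g|\le4B$. So each $z$ can be chosen to satisfy both of its equations.

In case (ii), an $\varepsilon$-solution of rank at most $d$ is the Gram matrix of vectors in $\mathbb R^d$, one for each unknown. These satisfy $\big|\|y\|^2-1\big|\le\varepsilon$, and $\|f\|^2\le2\varepsilon$ for each linear relation. This gives (V1) and (V2). Subtracting the two displayed equations gives $|\langle p+q,p'-q'\rangle|\le8B^2\varepsilon\le\gamma^2/\sqrt d$. Proposition 2.1 then gives (V3), contrary to Proposition 2.3. $\square$

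*Proof of Theorem 1.1(a).* Use the schedule of Proposition 2.4 with $\tilde S_t=I$. All the values in (6) are $\pm1$, so Proposition 2.5 applies with $B=1$. The resulting system has at most $(sd)^C$ equations, for an absolute integer constant $C$. Its error threshold is $\gamma^2/(8\sqrt d)=\Theta(d^{-1/2}\ln^{-8}d)$.

Take $c\le1/(2C)$ sufficiently small. Given a large instance of Fact 2.1, set $m=s^{2C}$ and $d=d(m)$. Then $(sd)^C\le m$, and we repeat equations until there are exactly $m$. $\square$

Part (b) needs a much smaller schedule, which we construct in Section 4.

## 3. Some Applications of the Main Result

When all $S_t=I$, the intended values are signs, and the construction can be encoded in more restricted problems. Random labels then give a smaller schedule than Proposition 2.4 does.

**Proposition 3.1** *Let all $S_t=I$, and draw the labels $\pi_t(i)$ independently from $w$. For a suitable $N=d^2(s\lambda)^{O(1)}$, the schedule is faithful with probability at least $0.99$.*

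*Proof.* For fixed reflections, $\sigma_t$ is an average of $N$ independent states with mean $\tau_t$. Hence $\mathbb E\|\sigma_t-\tau_t\|_1\le\sqrt{d/N}$. One row affects this norm by at most $2/N$. By the bounded differences inequality, the norm exceeds $\sqrt{d/N}+\zeta/4$ with probability at most $e^{-N\zeta^2/32}$.

The reflections have a net of radius $\zeta/(8T)$ in operator norm with at most $(24T/\zeta)^{d^2}$ points. Moving every $Z_a^t$ to this net changes each of $\sigma_t$ and $\tau_t$ by at most $\zeta/4$ in trace norm. A union bound finishes the proof once $N$ is a large multiple of $sTd^2\zeta^{-2}\ln(24T/\zeta)$. $\square$

**(i)** *(Matrix Completion)* Here some entries of a symmetric $n\times n$ matrix are prescribed, and we seek a low-rank psd matrix that matches them within additive error $\varepsilon$. If the diagonal is prescribed and bounded and an exact psd completion exists, then rank $O(\varepsilon^{-2}\log n)$ can be attained by [18].

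Deciding whether an exact completion of rank two exists is NP-hard (E.-Nagy et al. [7]). For constant $r\ge6$, Hardt et al. [9] proved that rank $r$ is NP-hard to distinguish from rank at least $2r$, even with error $O(r^{-6})$. Chawin and Haviv [4] increased the gap to a factor of order $\varepsilon^{-2}/\log(1/\varepsilon)$, for large constant $r$ and $2^{-O(r)}\le\varepsilon\le1/7$. The next theorem loses a larger power of the logarithm. In exchange, it starts from rank two and allows the gap to be a power of $n$.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $d=d(n)\ge2$ be an integer function computable in time polynomial in $n$, and let $\varepsilon=c/(\sqrt d\ln^8d)$. Consider partial $n\times n$ matrices whose prescribed entries include the diagonal and are integers in $[-4,4]$. The task is to distinguish between two cases:*

- *there is an exact psd completion of rank at most two;*
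- *no psd matrix of rank at most $d$ matches all prescribed entries within $\varepsilon$.*

*This task is NP-hard if $d\le n^c$ for large $n$. It is NP-hard under randomized reductions if $d\le n^{1/2-\delta}$ for a fixed $\delta>0$ and large $n$.*

*Proof.* Run Procedure GenLists with $S_t=\tilde S_t=I$, and enforce the relations $v_i^{t+1}=v_i^t$ by identifying unknowns. Every pair in a list now consists of two unknowns. We describe the partial matrix by naming vectors and prescribing some of their inner products. Each estimate below concerns vectors in $\mathbb R^d$ that meet the prescriptions within $\varepsilon$.

*Basic vectors.* For each unknown $u$, including the auxiliary ones below, create unit vectors $\hat u$ and $\check u$. Their intended values are $(u,0)$ and $(0,u)$ in $\mathbb R^2$. Prescribe $\langle\hat u,\check u'\rangle=0$ for all $u,u'$.

*Sums.* Suppose that $f$ and $g$ are prescribed to be orthogonal. We write $\{f\pm g\}$ for a new vector $h$ with the prescriptions
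$$\|h\|^2=\|f\|^2+\|g\|^2,\qquad\langle h,f\rangle=\|f\|^2,\qquad\langle h,g\rangle=\pm\|g\|^2,$$
where the right sides stand for their prescribed values. Its intended value is $f\pm g$. Expanding the square shows that $\|h-(f\pm g)\|\le3\sqrt\varepsilon$.

*Linear relations.* For each relation $u_1+u_2+u_3+u_4=0$, add auxiliary unknowns $z,z'$ and the vectors
$$f_1=\{\hat u_1+\check z\},\quad f_2=\{\hat u_2+\check z'\},\quad f_3=\{\hat u_3+\check u_3\},\quad f_4=\{\hat u_4-\check u_4\}.$$
Prescribe $\langle f_1,f_2\rangle=\langle f_3,f_4\rangle=0$ and $\langle\{f_1+f_2\},\{f_3+f_4\}\rangle=-4$. The intended values comply if we take $z=-z'=1$ when $u_3=u_4$, and $z=z'=u_4$ otherwise.

In an approximate completion, we get $\|f_1+f_2+f_3+f_4\|=O(\sqrt\varepsilon)$. The inner product of $\sum_i\hat u_i$ with $\check z+\check z'+\check u_3-\check u_4$ is at most $16\varepsilon$ in absolute value. Hence $\|\sum_i\hat u_i\|=O(\sqrt\varepsilon)$.

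*Lists.* Symmetrize each list by including $(q,p)$ along with $(p,q)$, with equal probability. For each pair, create the four vectors $\{\hat p\pm\check q\}$ and $\{\hat q\pm\check q\}$. For all pairs $(p,q),(p',q')$ in the same list, prescribe
$$\langle\{\hat p+\check q\},\{\hat p'-\check q'\}\rangle=0,\qquad\langle\{\hat q+\check q\},\{\hat q'-\check q'\}\rangle=0 .$$
The intended values comply because $pp'=qq'$.

Put $\mu=\varepsilon\sqrt d$. Apply Proposition 2.1 to the half-sum and half-difference of $\{\hat p+\check q\}$ and $\{\hat p-\check q\}$, and likewise to the second family. We obtain reflections $Z',Z''$ such that $\mathbb E\|\hat pZ'-\check q\|^2$ and $\mathbb E\|\hat qZ''-\check q\|^2$ are $O(\mu)$. Hence $U=Z'Z''$ satisfies $\mathbb E\|\hat pU-\hat q\|^2=O(\mu)$. By the symmetry of the list, $\mathbb E\|\hat qU-\hat p\|^2=O(\mu)$ as well.

Let $\Pi$ project onto the nonnegative eigenspace of $U+U^\top$. Then
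$$(U-I)(U-I)^\top\succeq2(I-\Pi),\qquad(U+I)(U+I)^\top\succeq2\Pi .$$
By (8), the reflection $Z=2\Pi-I$ satisfies
$$2\,\mathbb E\|\hat pZ-\hat q\|^2\le\mathbb E\|(\hat p+\hat q)(U-I)\|^2+\mathbb E\|(\hat p-\hat q)(U+I)\|^2=O(\mu).$$
The left side is the same for the original list, since $\|\hat pZ-\hat q\|=\|\hat qZ-\hat p\|$.

Thus $u\mapsto\hat u$ is a vector solution when $\varepsilon$ is a small enough multiple of $\gamma^2/\sqrt d$. For a No instance and a faithful schedule, Proposition 2.3 rules this out.

The matrix has order $O(Ts^2N)$. This is $(sd)^{O(1)}$ with Proposition 2.4, and $d^2(s\lambda)^{O(1)}$ with Proposition 3.1. To finish, let $n$ be a sufficiently large fixed power of $s$, take $d=d(n)$, and pad with unit vectors that have no other prescriptions. $\square$

**(ii)** *(Graph Realization)* We are given a graph with prescribed edge lengths, and we want to place its vertices, not necessarily at distinct points, in a space of low dimension. Saxe [16] proved that exact realizability is NP-hard in every fixed dimension. For realizable lengths, [18] finds a realization with relative error $\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$.

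Take the partial matrix $G$ constructed above, with one vertex for each row. Add an origin, joined to each vertex $f$ by an edge of squared length $G_{ff}$. For each prescribed off-diagonal entry, add an edge of squared length $G_{ff}+G_{gg}-2G_{fg}$. All squared lengths are integers between 1 and 16.

A completion of rank two gives a realization in the plane. Conversely, a realization in $\mathbb R^d$ with relative error $\varepsilon$ in the squared lengths gives a completion of rank at most $d$ with error $12\varepsilon$. Hence Theorem 3.1 also holds for graph realization, with a smaller $c$ and with dimension in place of rank.

In particular, let $\varepsilon=n^{-a}$ with $0<a<1/4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, knowing that the lengths come from points in the plane saves at most a polylogarithmic factor in the dimension.

## 4. A Refinement of the Main Result

To approach the Barvinok–Pataki rank, we need a faithful schedule whose size is nearly linear in $d$. Random rotations provide one, by means of the following concentration inequality.

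**Fact 4.1** (see Meckes [12, Theorem 5.17]) *Let $S$ be Haar distributed on $SO(N)$, where $N\ge3$, and let $\varphi$ be $L$-Lipschitz in the Frobenius norm. Then $\Pr(\varphi(S)\ge\mathbb E\varphi(S)+u)\le\exp(-c_1Nu^2/L^2)$ for all $u>0$, where $c_1>0$ is an absolute constant.*

A direct union bound does not suffice. The reflections have on the order of $d^2$ parameters each, while a matrix $W^t$ with a large singular value gives concentration only at rate $N$. We therefore split $W^t$ into pieces. The piece of rank about $2^j$ has about $2^jd$ parameters and concentrates at rate about $2^jN$.

**Proposition 4.1** *Let $N$ be a multiple of $s$, and let all $\pi_t$ equal a fixed labeling that gives the label $a$ to exactly $w_aN$ rows. Let the $S_t$ be independent and Haar distributed on $SO(N)$. For a suitable $N=d\,(s\lambda)^{O(1)}$, the schedule is faithful with probability at least $0.99$.*

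*Proof.* Divide the matrices $W^t$ by $\sqrt N$, so that $\|W^t\|=1$ and $\sigma_t=(W^t)^\top W^t$. Let $\Pi_a$ be the coordinate projection onto the rows labeled $a$, and put $M_a=\Pi_a-w_aI$. Then $\Phi_t(F)=\sum_a\Pi_aS_tFZ_a^t$. For $N\times d$ matrices $F,G$, define
$$Q_t(F,G)=\sum_a\|F^\top S_t^\top M_aS_tG\|_1 .$$
This function is symmetric, and subadditive in each argument. By Cauchy–Schwarz, $Q_t(F,G)\le2\|F\|\|G\|$. For all choices of reflections,

$$\Big\|\Phi_t(F)^\top\Phi_t(F)-\sum_aw_aZ_a^tF^\top FZ_a^t\Big\|_1\le Q_t(F,F). \tag{13}$$

Since averages of conjugations do not increase the trace norm, it suffices to show that $Q_t(W^t,W^t)\le\zeta/T$ for all $t<T$ and all reflections. Set
$$\xi=\frac{\zeta}{20(\lambda+1)T^2}.$$

*Step 1: nets.* For $0\le j\le\lambda$ we construct finite sets $\mathcal N_j^t$ of matrices of rank at most $2^j$ and norm at most one. Start with $\mathcal N_j^0=\{W^0\}$.

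For $Y\in\mathcal N_j^t$, let $\mathcal K(Y)$ consist of all such matrices whose columns lie in $\sum_a\Pi_aS_t\,\mathrm{col}(Y)$, where $\mathrm{col}(Y)$ is the column space of $Y$. This set lies in the unit ball of a space of dimension at most $s2^jd$. It therefore contains a $\xi$-net with at most $(3/\xi)^{s2^jd}$ points. Let $\mathcal N_j^{t+1}$ be the union of these nets. Thus $\mathcal N_j^t$ depends only on $S_0,\dots,S_{t-1}$ and has at most $(3/\xi)^{s2^jdT}$ elements. Put $\mathcal N^t_{-1}=\{0\}$.

Let $r_{j,t}=3(t+1)2^{-j/2}$, and let $\mathcal B_{j,t}$ be the ball of radius $r_{j,t}$ in operator norm. The nearest point of $\mathcal B_{j,t}$ to a matrix, in Frobenius norm, is obtained by capping its singular values. Let $\mathcal F_j^t$ be the set of these nearest points for all differences $Y-Y'$ with $Y\in\mathcal N_j^t$ and $Y'\in\mathcal N_{j-1}^t$. Its members have Frobenius norm at most two.

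*Step 2: concentration.* We claim that, with probability at least $0.99$,

$$Q_t(F,G)\le\xi^2\qquad\text{for all }t<T,\ \ 0\le i\le j\le\lambda,\ \ F\in\mathcal F_j^t,\ \ G\in\mathcal F_i^t. \tag{14}$$

Condition on $S_0,\dots,S_{t-1}$ and fix $F,G$. Since $\mathrm{Tr}M_a=0$, every unit vector $z\in\mathbb R^N$ satisfies
$$\mathbb E(z^\top S_t^\top M_aS_tz)^2=\frac{2\,\mathrm{Tr}M_a^2}{N(N+2)}\le\frac2N .$$
By polarization, the bound $2/N$ also holds for two different unit vectors. Summing over pairs of columns and using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, we get $\mathbb EQ_t(F,G)\le4s\sqrt{2d/N}$.

For orthogonal $S$ and $S'$, each of the matrices $F^\top(S-S')^\top M_aSG$ and $F^\top S'^\top M_a(S-S')G$ has trace norm at most $\|F\|_{op}\|S-S'\|\|G\|$. So $Q_t(F,G)$ is a Lipschitz function of $S_t$, with constant at most $2s\|F\|_{op}\|G\|\le12sT2^{-j/2}$.

Take $N\ge Cds^3T^3\xi^{-4}\ln(3/\xi)$ for a large absolute constant $C$. The mean of $Q_t(F,G)$ is then at most $\xi^2/2$, and Fact 4.1 gives
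$$\Pr\big(Q_t(F,G)>\xi^2\big)\le\exp\Big(-\frac{c_1N2^j\xi^4}{576\,s^2T^2}\Big)\le(3/\xi)^{-5s2^jdT}.$$
For given $t,i,j$ there are at most $(3/\xi)^{4s2^jdT}$ pairs $(F,G)$. A union bound over these pairs and the at most $T(\lambda+1)^2$ triples proves the claim.

*Step 3: decomposition.* Assume (14), and fix arbitrary reflections. We define $Y_j^t\in\mathcal N_j^t$ recursively, starting from $Y_j^0=W^0$. Truncate the singular value decomposition of $\Phi_t(Y_j^t)$ to rank $2^j$. The result lies in $\mathcal K(Y_j^t)$, and we let $Y_j^{t+1}$ be a net point within $\xi$ of it.

The discarded part has operator norm at most $2^{-j/2}$. It vanishes for $j=\lambda$, because $2^\lambda\ge d$. Hence $\|W^t-Y_\lambda^t\|\le t\xi$.

Put $Y^t_{-1}=0$ and $D_j^t=Y_j^t-Y_{j-1}^t$. Let $F_j^t\in\mathcal F_j^t$ be the point of $\mathcal B_{j,t}$ nearest to $D_j^t$. We show by induction on $t$ that

$$\|D_j^t-F_j^t\|\le3t\xi. \tag{15}$$

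The left side is zero if $j=0$ or $t=0$. For $j\ge1$, the matrix $D_j^{t+1}$ is the sum of four terms:

- $\Phi_t(F_j^t)$;
- $\Phi_t(D_j^t-F_j^t)$, of norm at most $3t\xi$;
- a truncation error, of operator norm at most $(1+\sqrt2)2^{-j/2}$;
- a net error, of norm at most $2\xi$.

By (13) and (14), the matrix $\Phi_t(F_j^t)^\top\Phi_t(F_j^t)$ is within $\xi^2$, in trace norm, of a matrix that is $\preceq r_{j,t}^2I$. So the singular values $\nu_l$ of $\Phi_t(F_j^t)$ satisfy
$$\sum_l(\nu_l-r_{j,t})_+^2\le\sum_l(\nu_l^2-r_{j,t}^2)_+\le\xi^2 .$$
In other words, $\Phi_t(F_j^t)$ is within $\xi$ of $\mathcal B_{j,t}$. Since $r_{j,t+1}=r_{j,t}+3\cdot2^{-j/2}$, the matrix $D_j^{t+1}$ is within $3(t+1)\xi$ of $\mathcal B_{j,t+1}$. This proves (15).

Finally, $Y_\lambda^t=\sum_jD_j^t$. So $W^t=\sum_{j=0}^\lambda F_j^t+\Delta$, where $\|\Delta\|\le3(\lambda+1)T\xi\le1$. By subadditivity and (14),
$$Q_t(W^t,W^t)\le(\lambda+1)^2\xi^2+6\|\Delta\|\le19(\lambda+1)T\xi\le\zeta/T .\qquad\square$$

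*Proof of Theorem 1.1(b).* Use the schedule of Proposition 4.1, whose size satisfies $N\ge\max\{T,d,4/\gamma\}$. By orthogonalizing Gaussian matrices at finite precision, we sample rational $\tilde S_t$ with $\|\tilde S_t-S_t\|_{op}\le N^{-2}$. This takes polynomial time and fails with probability at most $0.01$.

Suppose that the instance is satisfiable, and fix one satisfying assignment. If (6) is run with the exact matrices $S_t$, then each $S_tv^t$ is uniform on the sphere of radius $\sqrt N$. Each of its coordinates exceeds $u$ in absolute value with probability at most $2e^{-u^2/2}$. Replacing $S_t$ by $\tilde S_t$ changes $v^t$ by at most $\sqrt N\big((1+N^{-2})^T-1\big)\le1$ in norm. So, for an integer $B=O(\sqrt{\ln(NT)})$, all $|v_i^t|\le B$ except with a further probability $0.01$.

Apply Proposition 2.5 with this $B$. In both the satisfiable case and the No case, the reduction is correct with probability at least $0.98$. The system has $O(Ts^3N^2)=d^2(s\lambda)^{O(1)}$ equations.

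Let $m$ be a sufficiently large power of $s$, depending on $\delta$, and take $d=d(m)\le m^{1/2-\delta}$. The number of equations is then at most $m$, and we pad by repetition. Since $m\ge NT\ge d$, the error threshold is
$$\frac{\gamma^2}{8B^2\sqrt d}=\Omega\Big(\frac1{\sqrt d\,\ln^9m}\Big),$$
with an absolute implied constant. $\square$

## 5. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have determined the optimal exponent of the rank at every inverse-polynomial accuracy, for systems (1) that have a rank-one solution. That exponent is already attained by Gaussian rounding and the Barvinok–Pataki reduction, neither of which uses the promise.

Several gaps remain. We have not optimized the powers of the logarithm, and our bounds do not recover the factor $\log m$ in the rank bound of [18]. An explicit faithful schedule of size $d^{1+o(1)}s^{O(1)}$, with polylogarithmically bounded intended values, would give a deterministic version of Theorem 1.1(b). A schedule of that size with all $S_t=I$ would extend Theorem 3.1 to rank $n^{1-\delta}$. Finally, Proposition 2.1 relies on positive semidefiniteness, so our results do not cover completion by general low-rank matrices.

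## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, *Proof Verification and the Hardness of Approximation Problems*, Journal of the ACM **45** (1998), 501–555.

[2] A. I. Barvinok, *Problems of Distance Geometry and Convex Properties of Quadratic Maps*, Discrete and Computational Geometry **13** (1995), 189–202.

[3] F. G. S. L. Brandão, A. W. Harrow, *Quantum de Finetti Theorems under Local Measurements with Applications*, Proceedings of STOC, 2013.

[4] D. Chawin, I. Haviv, *New Hardness Results for Low-Rank Matrix Completion*, arXiv:2506.18440, 2025.

[5] R. E. Curto, L. A. Fialkow, *Solution of the Truncated Complex Moment Problem for Flat Data*, Memoirs of the American Mathematical Society **119** (1996).

[6] A. De, C. Portmann, T. Vidick, R. Renner, *Trevisan's Extractor in the Presence of Quantum Side Information*, SIAM Journal on Computing **41** (2012), 915–940.

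[7] M. E.-Nagy, M. Laurent, A. Varvitsiotis, *Complexity of the Positive Semidefinite Matrix Completion Problem with a Rank Constraint*, in Discrete Geometry and Optimization, Springer, 2013.

[8] V. Guruswami, X. Ren, S. Tang, *Strong Inapproximability for a Promise Rank Problem*, arXiv:2605.11545, 2026.

[9] M. Hardt, R. Meka, P. Raghavendra, B. Weitz, *Computational Limits for Matrix Completion*, Proceedings of COLT, 2014.

[10] V. Jain, *The Sharp Dimension Bound in the Johnson–Lindenstrauss Lemma*, arXiv:2608.13782, 2026.

[11] J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, T. Vidick, *Entangled Games Are Hard to Approximate*, SIAM Journal on Computing **40** (2011), 848–877.

[12] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[13] N. Nisan, D. Zuckerman, *Randomness Is Linear in Space*, Journal of Computer and System Sciences **52** (1996), 43–52.

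[14] G. Pataki, *On the Rank of Extreme Matrices in Semidefinite Programs and the Multiplicity of Optimal Eigenvalues*, Mathematics of Operations Research **23** (1998), 339–358.

[15] R. T. Powers, E. Størmer, *Free States of the Canonical Anticommutation Relations*, Communications in Mathematical Physics **16** (1970), 1–33.

[16] J. B. Saxe, *Embeddability of Weighted Graphs in k-Space Is Strongly NP-Hard*, Proceedings of the 17th Allerton Conference, 1979.

[17] T. J. Schaefer, *The Complexity of Satisfiability Problems*, Proceedings of STOC, 1978.

[18] A. M.-C. So, Y. Ye, J. Zhang, *A Unified Theorem on SDP Rank Reduction*, Mathematics of Operations Research **33** (2008), 910–920.
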